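# Optimal Stratified Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2023) showed that a binary classifier becomes a robust selective classifier if it rejects all inputs within a fixed distance $\delta\epsilon$ of its decision boundary, where $\epsilon$ is the attack budget. We improve their theorem for any number $k$ of classes. For the ramp rejection loss of exponent $t\ge1$, drawing the rejection radius at random divides the rejection term of their bound by $1+(2\delta)^t$. The other term is unchanged, and the factor is optimal. We then give a necessary and sufficient condition for a selective classifier to meet prescribed losses below $1/2$, and use it to find all deterministic robustness curves. When the optimal deterministic loss is $\eta$, the best bound available from their theorem can be $(1+o(1))\sqrt{2^{1-t}(1-1/k)\eta}$, and it is never larger. Finally, for a classifier drawn at random and then published, the worst-case price in robust accuracy of not knowing the rejection loss is exactly $1+\ln k$.

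## 1. Introduction

A classifier under attack can protect itself by abstaining, but abstention has a cost. In the stratified rejection setting of Chen et al. (2023), this cost decreases with the size of the perturbation. Their main theorem takes a binary classifier $f^*$ and bounds the robust error curve of the rule $f_\delta$ that rejects inputs within distance $\delta\epsilon$ of its decision boundary. This rule underlies their defense, consistent prediction-based rejection (CPR).

Their tightness example concerns one point of the curve on one distribution. It does not decide whether the resulting total loss is the best that $f^*$ can provide, or how far that loss is from the optimum. It also leaves open how well one classifier can serve all rejection losses. We settle these questions with sharp constants.

Our contributions are as follows.

- **A stronger bound from the same hypothesis.** A random rejection radius reduces the rejection term of their bound by an optimal factor of up to two (Theorem 1). For every rejection loss, we also characterize all pointwise margin bounds that hold for arbitrarily many classes (Proposition 1).
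- **An exact criterion.** Loss requirements below $1/2$ can be met together if and only if they can be met two at a time (Theorem 2). The existence statement of Chen et al. is a special case.
- **A quadratic improvement without randomization.** The deterministic classifiers given by this criterion can have loss of the order of the square of the earlier bound. We find the worst-case gap, including its leading constant (Theorem 3).
- **A guarantee along the whole curve.** One distribution over deterministic classifiers achieves any approximation factor above $1+\ln k$ at all points of the robustness curve at once. No factor below $1+\ln k$ is possible in general (Theorem 4).

### 1.1 Related Work

Rejection near the decision boundary was used by Laidlaw and Feizi (2019) and Tramèr (2022). Tramèr proved, for any number of classes, that detection at radius $\epsilon$ is equivalent to classification at radius $\epsilon/2$. Chen et al. (2023), the closest work to ours, extended one direction to stratified rejection. Palumbo et al. (2024) applied the same rule to transductive learning.

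Optimal robustness without rejection has been characterized through optimal transport (Bhagoji et al., 2019; Pydi and Jog, 2020; García Trillos et al., 2023) and conflict hypergraphs (Dai et al., 2023; arXiv:2612.11274). Our deterministic construction borrows the idea of retaining a separated subset of the data from adversarial pruning (Yang et al., 2020). Balcan et al. (2023) study a related abstaining rule in another threat model.

Randomized defenses were studied by Pinot et al. (2020). Gnecco Heredia et al. (2023) showed by thresholding that randomization cannot lower the optimal binary robust error without rejection. We reuse their argument in Theorem 4, while Theorem 1 shows that its conclusion fails for ramp rejection losses. The mixing weights in Theorem 4(a) are standard in competitive analysis; see Ball and Queyranne (2009).

## 2. Stratified Adversarial Robustness with Randomized Rejection

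**Notations.** The input space $\mathcal X$ is a closed convex subset of a finite-dimensional normed space, with distance $d$ and closed balls $\mathcal N(x,r)$. Examples $(x,y)$ follow a Borel distribution $\mathcal D$ on $\mathcal X\times[k]$, with $k\ge2$. We rescale the norm so that **the attack budget is $\epsilon=1$**.

A *base classifier* is a Borel map $f^*:\mathcal X\to[k]$. An example is *$r$-robust* if $f^*=y$ throughout $\mathcal N(x,r)$, and $R_r(f^*)$ is the probability that this fails. The *margin* is $m=m(x,y)=\inf\{d(x,z):f^*(z)\ne y\}$.

**Rejection Loss Functions.** A rejection loss is a non-increasing map $\ell:[0,1]\to[0,1]$, extended by zero beyond $1$. The *step losses* are $\ell_\alpha(r)=\mathbf 1\{r\le\alpha\}$. The *ramp losses* are $\ell(r)=(1-r)_+^t$, where we always take $t\ge1$.

**Total Robust Loss.** On input $z$, a *selective classifier* $f$ outputs label $j$ with probability $p_j(z)$ and the rejection symbol $\bot$ with probability $q(z)$. The attacker knows these probabilities but does not see the coins.

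**Definition 1.** The loss of $f$ at an example, and its total robust loss, are

$$
L(f;\ell\mid x,y)=\sup_{z\in\mathcal N(x,1)}\Big[\sum_{j\ne y}p_j(z)+\ell(d(x,z))\,q(z)\Big],
\qquad L(f;\ell)=\mathbb E\,L(f;\ell\mid x,y).
$$

Its robust error curve is $R^{\rm rej}(f,\alpha)=L(f;\ell_\alpha)$ for $\alpha\in[0,1]$. Its robustness curve is $A(f,\alpha)=1-R^{\rm rej}(f,\alpha)$.

For deterministic $f$, these are the definitions of Chen et al. Where measurability is in doubt, expected losses are upper integrals and $\mathcal D(S)$ is inner measure. The distributions in our lower bounds have finite support.

**Review.** The classifier $f_\delta$ outputs $f^*(z)$ if $f^*$ is constant on $\mathcal N(z,\delta)$, and rejects otherwise. For $k=2$ and $\delta\in[0,1]$, Theorem 1 of Chen et al. gives

$$
R^{\rm rej}(f_\delta,\alpha)\le R_{\epsilon'}(f^*)\quad\text{for all }\alpha\in[0,1],
\qquad \epsilon'=\max\{\alpha+\delta,1-\delta\}. \tag{1}
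$$

Their Lemma 1 gives $L(f;\ell)=-\int_0^1R^{\rm rej}(f,\alpha)\,\mathrm d\ell(\alpha)$ for deterministic $f$ and ramp losses. Taking $\delta>1/2$ never improves (1), so let $\delta\le1/2$, and let $G_\delta$ be the set of $(1-\delta)$-robust examples.

The right side of (1) counts an example outside $G_\delta$ for every $\alpha$. It counts an example in $G_\delta$ when $\alpha>m-\delta$, and not when $\alpha<m-\delta$. Their guarantee for a ramp loss is therefore

$$
L(f_\delta;\ell)\le B(f^*,\delta):=R_{1-\delta}(f^*)+J(f^*,\delta),
\qquad J(f^*,\delta)=\mathbb E\big[\ell(m-\delta)\mathbf 1_{G_\delta}\big]. \tag{2}
$$

We call $J$ the *rejection term*.

## 3. Theoretical Analysis

We address three questions.

- **Q1.** Can the same base classifier give a better guarantee than (1) and (2)?
- **Q2.** Which losses are attainable, and how far is (2) from the optimum?
- **Q3.** How much must be lost when the rejection loss is unknown?

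The first theorem answers Q1. For a random variable $\Delta$, the classifier $f_\Delta$ applies the rule above with a fresh radius on each input.

**Theorem 1.** *Let $f^*$ be any base classifier, with any number of classes.*

*(a) Let $0\le h\le\min\{\delta,1-\delta\}$, and let $\Delta$ be uniform on $\{\delta-h,\delta+h\}$. With $\epsilon'$ as in (1),*

$$
R^{\rm rej}(f_\Delta,\alpha)\le\tfrac12\big(R_{\epsilon'-h}(f^*)+R_{\epsilon'+h}(f^*)\big)\quad\text{for all }\alpha\in[0,1].
$$

*(b) Let $\ell$ be a ramp loss, $\delta\in(0,1/2]$ and $\lambda=(2\delta)^t$. For $U$ uniform on $(0,1)$, set*

$$
\Delta=\min\big\{\delta,\ 2\delta((1+\lambda)U)^{-1/t}-\delta\big\}. \tag{3}
$$

*Then, for every distribution,*

$$
L(f_\Delta;\ell)\le R_{1-\delta}(f^*)+\frac{J(f^*,\delta)}{1+\lambda}. \tag{4}
$$

*(c) For every such $\delta$ and $t$, the factor $1/(1+\lambda)$ cannot be reduced. This holds even for two classes on the real line and arbitrary selective classifiers that know $\mathcal D$.*

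**Proof Sketch.** An input near the boundary may be a small perturbation from its own side or a large perturbation from the other side. Rejection is expensive in the first case and cheap in the second. Accepting with a suitable probability balances the two attacks, and the attacker can use only one of them. Appendix A.2 has the proof. ∎

**Benefit of Randomized Rejection.** The case $h=0$ of part (a) is (1). A positive $h$ improves it wherever $R_r(f^*)$ is strictly concave in $r$ on $[\epsilon'-h,\epsilon'+h]$. Part (b) improves (2) whenever the rejection term is positive. For the MNIST parameters of Chen et al., which correspond to $\delta=1/3$, it removes 40% of that term when $t=1$.

For example, place two equally likely classes at $\pm3/4$ and let $t=1$. Every deterministic selective classifier has loss at least $1/2$, by Lemma 3 below. As $\delta\downarrow1/4$, the bound (4) tends to $1/3$, which is optimal.

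Other rejection losses admit a complete description. Call $\phi:(0,\infty)\to[0,1]$ a *margin bound* for $\ell$ if the following holds for every $k$, every $\mathcal X$ and every nonconstant $f^*$: some selective classifier satisfies $L(f;\ell\mid x,y)\le\phi(m(x,y))$ at all examples of positive margin.

**Proposition 1.** *For any rejection loss $\ell$, the function $\phi$ is a margin bound if and only if*

$$
\phi(m)\big(1-\ell(m'+s)\big)\ge\ell(|m-s|)\big(1-\phi(m')\big) \tag{5}
$$

*for all $m,m'>0$ and $s\ge0$ with $m'+s\le1$.*

These constraints are linear in $\phi$. The proof is in Appendix A.3.

**Condition for Successful Selective Classification.** We turn to Q2. A *requirement* is a tuple $(x,y,\ell,a)$, and $f$ *meets* it if $L(f;\ell\mid x,y)\le a$. Each requirement has its own rejection loss. This covers several losses at once, as well as the input-dependent losses that Chen et al. leave for future work.

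**Theorem 2.** *Consider any family of requirements with $0\le a<1/2$. The following are equivalent.*

1. *One selective classifier meets all of them.*
2. *Any two of them can be met together.*
3. *For any two requirements $(x,y,\ell,a)$ and $(x',y',\ell',a')$ with $y\ne y'$, and any $z\in\mathcal N(x,1)\cap\mathcal N(x',1)$,*

$$
a(1-c')\ge c(1-a'),\qquad\text{where } c=\ell(d(x,z)),\quad c'=\ell'(d(x',z)). \tag{6}
$$

*If every $a$ is zero, the classifier can be chosen deterministic.*

**Proof Sketch.** At a given input, (6) forces all requirements that cannot afford certain rejection to share a label. We output that label with the smallest probability that satisfies them, and reject otherwise. See Appendix A.4. ∎

The threshold $1/2$ is sharp. Three requirements at one input, with distinct labels, $\ell(0)=1$ and $a=1/2$, can be met in pairs but not together.

For deterministic $f$, let $E_\alpha(f)$ be the set of examples with zero loss under $\ell_\alpha$. For a set $K$ of examples, define

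$$
K_\alpha=\{(x,y)\in K:\ d(x,x')>1+\alpha\text{ for all }(x',y')\in K\text{ with }y'\ne y\}.
$$

Let $A^*(\alpha)$ be the supremum of $A(f,\alpha)$ over deterministic $f$.

**Corollary 1.** *For every $K$, some deterministic $f_K$ has $E_\alpha(f_K)\supseteq K_\alpha$ for all $\alpha$. Conversely, every deterministic $f$ has $E_\alpha(f)\subseteq K_\alpha$ for all $\alpha$, with $K=E_0(f)$.*

*Thus a robustness curve can be matched or exceeded deterministically if and only if it lies below $\alpha\mapsto\mathcal D(K_\alpha)$ for some $K$. Moreover,*

$$
A^*(\alpha)=1-\inf_{f^*}R_{(1+\alpha)/2}(f^*). \tag{7}
$$

Taking $K$ to be the set of $(1-\delta)$-robust examples recovers the bound (1). The case $\alpha=0$ of (7) is Tramèr's equivalence.

Theorem 2 also shows that the gain from randomization is not special to $f_\delta$.

**Corollary 2.** *Fix a ramp loss and any deterministic $f$. Some selective classifier has loss at most $u/(1+u)$ at every example where $f$ has loss $u<1$.*

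**The Cost of a Common Radius.** Fix a ramp loss. Let $L^*(\mathcal D)$ be the infimum of $L(f;\ell)$ over deterministic $f$. By Corollary 1, it suffices to consider the classifiers $f_K$. Let $B^*(\mathcal D)$ be the infimum of $B(f^*,\delta)$ over all base classifiers and all $\delta\in[0,1/2]$. This is the best total loss guarantee obtainable from (1).

**Theorem 3.** *Fix $k\ge2$ and $t\ge1$. As $\eta\downarrow0$,*

$$
\sup\{B^*(\mathcal D):L^*(\mathcal D)<\eta\}=(1+o(1))\sqrt{2^{1-t}(1-1/k)\,\eta}.
$$

*The supremum ranges over all input spaces and distributions. The lower bound holds in Euclidean $\mathbb R^{k-1}$.*

**Proof Sketch.** A small radius gives up the examples that lie close to another class. A large radius charges rejection loss to all the others. Averaging over the radius gives the upper bound, and a distribution that balances the two effects at every radius gives the lower bound. See Appendix A.5. ∎

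**Unknown Rejection Losses.** For Q3, call a robustness curve *$\gamma$-competitive* if it is at least $A^*(\alpha)/\gamma$ for every $\alpha$. A *lottery* is a finitely supported distribution over deterministic selective classifiers. Its outcome is revealed to the attacker, so its curve is the mean of their curves. Put $\Gamma=A^*(0)/A^*(1)$. A constant classifier shows that $1\le\Gamma\le k$.

**Theorem 4.**

*(a) Every distribution admits a $\gamma$-competitive lottery for each $\gamma>1+\ln\Gamma$.*

*(b) For every $\Gamma\in(1,k]$ and $0<\gamma<1+\ln\Gamma$, some distribution with this value of $\Gamma$ admits no $\gamma$-competitive lottery. If $k=2$, it admits no $\gamma$-competitive selective classifier with hidden coins either.*

*(c) Over all $k$-class problems, the optimal factor is exactly $k$ for a single deterministic classifier. With hidden coins it is $(1+o(1))\ln k$ as $k\to\infty$.*

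**Proof Sketch.** The lottery mixes classifiers tuned to geometrically spaced accuracy levels. For (b), we construct nested clusters in which every cluster of a given level has the same majority fraction. On this distribution, every deterministic curve lies below an average of step functions. See Appendix A.6. ∎

By (7), part (a) competes at every $\alpha$ with the radius $(1+\alpha)/2$ and with the best base classifier for that radius. The bound (1) reaches this radius only at $\alpha=1-2\delta$. In the binary setting of Chen et al., the optimal factor is $1+\ln2$ whether or not the coins are hidden.

## 4. Proposed Defense

Theorem 1(b) requires one change to CPR.

**Algorithm 1: CPR with a random radius.** The inputs are $f^*$, a test point $z$, and parameters $\delta$ and $t$.

1. Draw $\Delta$ according to (3).
2. Check whether $f^*$ is constant on $\mathcal N(z,\Delta)$.
3. If it is, output $f^*(z)$. Otherwise, reject.

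The algorithm needs no retraining and makes one consistency check, at a radius no larger than $\delta$. It sometimes accepts a wrong label that $f_\delta$ would reject, and (4) includes this cost. The guarantee covers every attack that is independent of the current draw.

## 5. Conclusion and Discussion

The fixed-radius guarantee can be improved in three ways. A random radius gains an optimal constant factor from the same base classifier. A rejection region adapted to the distribution can reduce the loss to the order of the square of the bound. A lottery approximates the entire optimal robustness curve within the best possible factor.

**Limitations & Future Work.** Like (1), Theorem 1 assumes an exact consistency check. We make no claim about its approximation by projected gradient descent, and we report no experiments. Its gain relies on hidden coins and one attempt per example. Theorems 2–4 use knowledge of the requirements or the distribution, and do not give efficient learning algorithms. The exact hidden-coin factor in Theorem 4 remains open for fixed $k\ge3$.

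# Supplementary Material

Section A.1 collects three lemmas. Sections A.2–A.6 prove the results in the order in which they were stated.

## A. Additional Theory and Proofs

### A.1 Preliminary Lemmas

Since $\mathcal X$ is convex, $\mathcal N(x,r)$ meets $\mathcal N(x',r')$ if and only if $d(x,x')\le r+r'$. We use this throughout. Part (i) of the next lemma is the argument of Chen et al.

**Lemma 1.** *(i) Let $\rho\in[0,1]$. If $(x,y)$ is $(\alpha+\rho)$-robust, then $f_\rho=y$ on $\mathcal N(x,\alpha)$. If it is $(1-\rho)$-robust, then $f_\rho\in\{y,\bot\}$ on $\mathcal N(x,1)$.*

*(ii) Let $f^*$ be nonconstant, $m=m(x,y)>0$ and $s=m(z,f^*(z))$. If $f^*(z)=y$, then $d(x,z)\ge|m-s|$. Otherwise $d(x,z)\ge m+s$.*

*Proof.* (i) The first claim follows from the triangle inequality. For the second, if $z\in\mathcal N(x,1)$, then $\mathcal N(z,\rho)$ meets $\mathcal N(x,1-\rho)$ and so contains a point labeled $y$.

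(ii) The first claim holds because $m(\cdot,y)$ is 1-Lipschitz. The second is immediate if $s=0$. If $s>0$, the open balls of radii $m$ and $s$ around $x$ and $z$ carry different labels, so they are disjoint. ∎

**Lemma 2.** *Fix an input $z$ and labels $y\ne y'$, for which rejecting $z$ costs $c$ and $c'$ respectively. Let $\xi,\xi'$ be the corresponding expected losses of a selective classifier at $z$. If $c+c'\le1$, then $\xi(1-c')\ge c(1-\xi')$. If $c+c'>1$, then $\xi+\xi'\ge1$.*

*Proof.* The pair $(\xi,\xi')$ is a convex combination of $(0,1)$, $(1,0)$, $(c,c')$ and $(1,1)$. In each case, the asserted linear inequality holds at these four points. ∎

**Lemma 3.** *Fix a ramp loss. Suppose a deterministic $f$ has losses $u,u'<1$ at $(x,y)$ and $(x',y')$, with $y\ne y'$. Then $D=d(x,x')>1$ and $\ell(D-1)\le\min\{u,u'\}$.*

*Proof.* Since $\ell(0)=1$, we have $f(x)=y$. Also $f\in\{y,\bot\}$ on $\mathcal N(x,1)$ and $f\in\{y',\bot\}$ on $\mathcal N(x',1)$. Hence $D>1$, and $f$ rejects the intersection of these balls.

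If $D\le2$, the intersection contains a point at distance $D-1$ from $x$, and also one at distance $D-1$ from $x'$. If $D>2$, then $\ell(D-1)=0$. ∎

### A.2 Proof of Theorem 1

**(a)** Suppose $(x,y)$ is $(\epsilon'+h)$-robust. By Lemma 1(i), both $f_{\delta-h}$ and $f_{\delta+h}$ have zero loss there under $\ell_\alpha$.

Suppose it is $(\epsilon'-h)$-robust. Then $f_{\delta-h}=y$ on $\mathcal N(x,\alpha)$, and $f_{\delta+h}\in\{y,\bot\}$ on $\mathcal N(x,1)$. At each perturbation, at least one of the two radii therefore incurs no loss. So the loss of $f_\Delta$ is at most $1/2$.

Every other example has loss at most $1$. Taking expectations proves (a).

**(b)** The claim is trivial for constant $f^*$, so assume it is nonconstant. We have $\Delta\ge0$ because $(1+\lambda)^{1/t}\le2$. It suffices to show that each $(x,y)\in G_\delta$ has loss at most $w/(1+\lambda)$, where

$$
\sigma=1-m\le\delta,\qquad w=\ell(m-\delta)=(\sigma+\delta)_+^t\le\lambda\le1.
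$$

Fix $z\in\mathcal N(x,1)$. If $f_\delta$ accepts $z$, then so does $f_\Delta$, and the label is $y$ by Lemma 1(i).

Otherwise $s=m(z,f^*(z))\le\delta$, and $f_\Delta$ rejects with probability

$$
q=\Pr[\Delta\ge s]=\min\Big\{1,\frac{\lambda}{(1+\lambda)(\delta+s)^t}\Big\}.
$$

For $s<\delta$ this holds because $\Delta$ has no atom at $s$. For $s=\delta$ it holds because $f_\delta$ rejects $z$.

*Case 1: $f^*(z)=y$.* By Lemma 1(ii), the loss at $z$ is at most $q(\sigma+s)_+^t$. This vanishes if $\sigma+s\le0$. Otherwise we use

$$
(\sigma+\delta)(\delta+s)-2\delta(\sigma+s)=(\delta-\sigma)(\delta-s)\ge0
$$

to obtain

$$
q(\sigma+s)^t\le\frac1{1+\lambda}\Big(\frac{2\delta(\sigma+s)}{\delta+s}\Big)^t\le\frac w{1+\lambda}.
$$

*Case 2: $f^*(z)\ne y$.* Now $m+s\le d(x,z)\le1$, so $s\le\sigma$. The loss at $z$ is at most $1-q(1-v)$, where $v=(\sigma-s)^t$.

If $q=1$, this is $v\le((\sigma+\delta)/2)^t\le w/2\le w/(1+\lambda)$.

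If $q<1$, put $u=(\delta+s)^t$. The desired inequality is then $\lambda(1-v)\ge u(1+\lambda-w)$. Since $t\ge1$, we have $u+v\le w$. Therefore

$$
\begin{aligned}
\lambda(1-v)-u(1+\lambda-w)&\ge\lambda(1-v)-(w-v)(1+\lambda-w)\\
&=(1-w)(\lambda-w+v)\ge0.
\end{aligned}
$$

**(c)** Put two equally likely classes at $\pm m$, where $1-\delta<m<1$, and let $f^*$ threshold at zero. Then $R_{1-\delta}(f^*)=0$ and $J=\ell(m-\delta)$.

Let any selective classifier have losses $a,a'$ at the two examples, and put $c=\ell(2m-1)$. Apply Lemma 2 at the point whose distances from the examples are $2m-1$ and $1$, and then at its mirror image. This gives $a\ge c(1-a')$ and $a'\ge c(1-a)$. Adding them yields $(a+a')/2\ge c/(1+c)$.

As $m\downarrow1-\delta$, both $c$ and $J$ tend to $\lambda$. The ratio of this lower bound to $J$ therefore tends to $1/(1+\lambda)$. ∎

### A.3 Proof of Proposition 1

Assume (5). At an input $z$ with $s=m(z,f^*(z))$, reject with probability

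$$
q=\min\Big\{1,\ \inf_{m>0:\ \ell(|m-s|)>0}\frac{\phi(m)}{\ell(|m-s|)}\Big\},
$$

and otherwise output $f^*(z)$. Consider an example $(x,y)$ of margin $m'>0$ with $d(x,z)\le1$, and apply Lemma 1(ii).

If $f^*(z)=y$, the loss at $z$ is at most $q\,\ell(|m'-s|)\le\phi(m')$.

Otherwise $m'+s\le1$, and the loss is at most $1-q(1-\ell(m'+s))$. When $q<1$, this is at most $\phi(m')$ by (5). When $q=1$, it is at most $\ell(m')$, and $\ell(m')\le\phi(m')$ by (5) with $m=m'$ and $s=0$.

Conversely, let $\phi$ be a margin bound. Take $\mathbb R^k$ with the maximum norm, and let $f^*$ return the first index of a largest coordinate. Put $v_j=2e_j-(1,\dots,1)$. The example $(mv_j,j)$ has margin $m$. The input $z=sv_1$ is at distance $|m-s|$ from $mv_1$, and at distance $m'+s$ from $m'v_j$ for $j\ne1$.

Some $j\ne1$ has $p_j(z)\le1/(k-1)$. Hence

$$
q(z)\,\ell(|m-s|)\le\phi(m),\qquad q(z)\big(1-\ell(m'+s)\big)\ge1-\phi(m')-\frac1{k-1}.
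$$

Multiply the first inequality by $1-\ell(m'+s)$, substitute the second, and let $k\to\infty$. This gives (5). ∎

### A.4 Proof of Theorem 2 and Its Corollaries

**Theorem 2.** Clearly 1 implies 2. Assume 2, and apply Lemma 2 to a classifier meeting two given requirements. Since $\xi+\xi'\le a+a'<1$, we have $c+c'\le1$. Thus

$$
a(1-c')\ge\xi(1-c')\ge c(1-\xi')\ge c(1-a'),
$$

which is 3.

Assume 3 and fix $z$. Only requirements with $d(x,z)\le1$ constrain the output at $z$. Call such a requirement *urgent* if $a<c$. If none is urgent, reject $z$.

Two urgent requirements satisfy $a(1-c')\le c(1-c')<c(1-a')$. By (6), all urgent requirements therefore have the same label $j$. Let $q$ be the infimum of $a/c$ over them. Reject with probability $q$, and otherwise output $j$.

A requirement with label $j$ incurs loss $qc$. This is at most $a$, by the choice of $q$ if it is urgent and because $c\le a$ if it is not.

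A requirement with another label incurs loss $1-q(1-c')$. For each urgent requirement, (6) gives $(a/c)(1-c')\ge1-a'$. Taking the infimum shows that this loss is at most $a'$.

This proves 1. If every $a$ is zero, each rejection probability is $0$ or $1$. ∎

**Corollary 1.** Take the requirements $(x,y,\ell_\alpha,0)$ for all $\alpha\in[0,1]$ and $(x,y)\in K_\alpha$. A violation of (6) would give $d(x,z)\le\alpha$ and $d(x',z)\le1$ for some differently labeled $(x',y')\in K$. This contradicts $(x,y)\in K_\alpha$, so Theorem 2 provides $f_K$.

Conversely, let $(x,y)\in E_\alpha(f)\subseteq E_0(f)$ and $(x',y')\in E_0(f)$, with $y\ne y'$. Then $f=y$ on $\mathcal N(x,\alpha)$ and $f\in\{y',\bot\}$ on $\mathcal N(x',1)$. These balls are disjoint, so $d(x,x')>1+\alpha$.

For (7), the set $K$ of $(1+\alpha)/2$-robust examples of a base classifier satisfies $K_\alpha=K$. This proves one inequality.

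For the other, take a compact subset of $E_\alpha(f)$. Balls of radius $(1+\alpha)/2$ around its differently labeled examples are disjoint. Labeling these balls accordingly, and the rest of $\mathcal X$ by a fixed label, gives a base classifier that is $(1+\alpha)/2$-robust on the subset. Inner regularity of $\mathcal D$ finishes the proof. ∎

**Corollary 2.** Impose $a=u/(1+u)<1/2$ at every example with $u<1$. Consider two of these examples with different labels, at distance $D$. Let $z$ be at distances $r,r'\le1$ from them, and put $w=\ell(D-1)$.

Lemma 3 gives $a,a'\ge w/(1+w)$. Also $c+c'\le(2-r-r')^t\le w$. Therefore

$$
a(1-c')-c(1-a')\ge\frac{w(1-c')-c}{1+w}\ge\frac{w-c'-c}{1+w}\ge0,
$$

and Theorem 2 applies. ∎

### A.5 Proof of Theorem 3

Put $\theta=1-1/k$. Recall that an example contributes $(1+\delta-m)_+^t$ to $B(f^*,\delta)$ if it lies in $G_\delta$, and $1$ otherwise.

**Upper bound.** Let $f$ be deterministic with $L(f;\ell)<\eta$. Choose a Borel function $w(x,y)\in[0,1]$ such that $w^t$ dominates the loss of $f$ and $\mathbb Ew^t<\eta$. By Lemma 3, differently labeled examples with $w,w'<1$ satisfy

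$$
d(x,x')\ge2-\min\{w,w'\}. \tag{8}
$$

Let $V=\sqrt{2^{t+1}\theta\eta}$, which is less than $1$ for small $\eta$. The mean of $2^{-t}v+\theta\Pr[w^t>v]$ over $v\in(0,V)$ is at most $2^{-t-1}V+\theta\eta/V$. Hence some $W\in(0,V^{1/t})$ satisfies

$$
(W/2)^t+\theta\Pr[w>W]\le\sqrt{2^{1-t}\theta\eta}. \tag{9}
$$

Let $j$ be a label of largest mass in $\{W<w<1\}$. Retain all examples with $w\le W$, and those of label $j$ with $w<1$. The discarded mass is at most $\theta\Pr[w>W]+\eta$.

Around each retained example, place the open ball of radius $1-\min\{w,W\}/2$. Of two differently labeled retained examples, at least one has $w\le W$. Their radii thus sum to at most $2-\min\{w,w'\}$, so their balls are disjoint by (8). Let $f^*$ give each ball the label of its center, and use a fixed label elsewhere.

For $\delta\in(W/2,1/2]$, every retained example lies in $G_\delta$ and contributes at most $(\delta+w/2)^t$. Letting $\delta\downarrow W/2$ and using Minkowski's inequality gives

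$$
B^*\le\theta\Pr[w>W]+\eta+2^{-t}(W+\eta^{1/t})^t.
$$

Since $W=O(\eta^{1/(2t)})$, the last term is $(W/2)^t+O(\eta^{1/2+1/(2t)})$. The implied constants depend only on $t$. Together with (9), this proves the upper bound.

**Lower bound.** Put $\kappa=\sqrt{2^{1-t}\theta\eta(1-\eta)}$. For small $\eta$, let $w\in[0,1)$ be a random variable with

$$
\Pr[w>W]=\theta^{-1}\big(\kappa-(W/2)^t\big)_+\qquad(W\ge0).
$$

Then $\mathbb Ew^t=2^{t-1}\kappa^2/\theta<\eta$. Round the positive values of $w$ upward to a finite grid, fine enough to keep $w<1$ and $\mathbb Ew^t<\eta$. The tail probabilities do not decrease, and $\Pr[w>0]=\kappa/\theta$ is unchanged.

For each value of $w$, place a regular simplex with $k$ vertices and side $2-w$ in $\mathbb R^{k-1}$. Give its vertices distinct labels and equal shares of the probability of that value. Keep different simplices more than distance $2$ apart.

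Let $K$ be the whole support. A vertex lies in $K_\alpha$ for every $\alpha<1-w$, so its loss under $f_K$ is at most $w^t$. Hence $L^*<\eta$.

Now fix any $f^*$ and $\delta\in[0,1/2]$. We bound the mean contribution of each simplex to $B(f^*,\delta)$.

- If $w>2\delta$, the balls of radius $1-\delta$ around its vertices meet pairwise. At most one vertex lies in $G_\delta$, so the mean contribution is at least $\theta$.
- In every simplex, any two vertices together contribute at least $2\delta^t$. If one lies outside $G_\delta$, this follows from $2\delta^t\le1$. Otherwise $m+m'\le2$ by Lemma 1(ii), and it follows because $(1+\delta-m)_+^t$ is convex and non-increasing in $m$. So the mean contribution is at least $\delta^t$.

With $P=\Pr[w>2\delta]\le\kappa/\theta$, we conclude that

$$
B(f^*,\delta)\ge\theta P+(1-P)\delta^t\ge(1-P)(\theta P+\delta^t)\ge(1-\kappa/\theta)\kappa.
$$

This matches the upper bound. ∎

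### A.6 Proof of Theorem 4

**(a)** All robustness curves, and $A^*$, are non-increasing. If $\Gamma=1$, a nearly optimal classifier at $\alpha=1$ suffices. Assume $\Gamma>1$.

*Claim.* Let $0<b\le A^*(0)$ and $0<\tau<1$. Some deterministic $f$ has $A(f,\alpha)\ge\tau b$ throughout $I=\{\alpha:A^*(\alpha)\ge b\}$.

If $I=[0,\beta]$, take a nearly optimal classifier at $\beta$. If $I=[0,\beta)$, choose $\beta_n\uparrow\beta$ in $I$. By Corollary 1, there are compact sets $K^n$ of mass at least $\tau b$ whose differently labeled examples are more than $1+\beta_n$ apart.

Every sequence of closed sets in a finite-dimensional space has a subsequence converging in the Painlevé–Kuratowski sense to a closed, possibly empty, set (Rockafellar and Wets, 1998, Theorem 4.18). Pass to such a subsequence, with limit $K$.

The set $K$ contains every example that belongs to infinitely many $K^n$, so $\mathcal D(K)\ge\tau b$. Each example of $K$ is a limit of examples of $K^n$, so its differently labeled examples are at least $1+\beta$ apart. Thus $K_\alpha=K$ for $\alpha<\beta$, and $f_K$ proves the claim.

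Now put $\tau=\Gamma^{-1/n}$ and $b_i=\tau^iA^*(0)$. For $1\le i\le n$, let $g_i$ be given by the claim with $b=b_i$. Draw $g_i$ with probability $(1-\tau)/Z$ for $i<n$, and $g_n$ with probability $1/Z$, where

$$
Z=1+(n-1)(1-\tau)\le1+\ln\Gamma.
$$

Given $\alpha$, let $i\ge1$ be the least index with $A^*(\alpha)\ge b_i$. It exists because $b_n=A^*(1)$, and it satisfies $A^*(\alpha)\le b_i/\tau$. The accuracy of the lottery is at least

$$
\frac\tau Z\Big(\sum_{j=i}^{n-1}(b_j-b_{j+1})+b_n\Big)=\frac{\tau b_i}Z\ge\frac{\tau^2A^*(\alpha)}{1+\ln\Gamma}.
$$

Taking $n$ large proves (a).

**(b)** Put $b_i=\Gamma^{-i/n}$ for $0\le i\le n$. Set $Y_n=1$. For $i=n,\dots,1$, let $Y_{i-1}$ copy $Y_i$ with probability

$$
\frac{b_i-1/k}{b_{i-1}-1/k},
$$

and otherwise draw it uniformly from $[k]$, using fresh randomness at each step. The input is $\omega=(Y_0,\dots,Y_n)$ and its label is $Y_0$.

An *$i$-cell* is a set of inputs obtained by fixing $(Y_i,\dots,Y_n)$. The copying probabilities telescope. In every $i$-cell, therefore, $Y_i$ is a most likely label and has conditional probability exactly $b_i$.

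Give two distinct inputs the distance $1+i/n$, where $i$ is the least index for which they share an $i$-cell. All these distances lie in $[1,2]$, so they form a metric. The Fréchet map $\omega\mapsto(d(\omega,\omega'))_{\omega'}$ embeds it isometrically in a finite-dimensional space with the maximum norm, which we take as $\mathcal X$. Two inputs are within distance $1+i/n$ exactly when they share an $i$-cell.

Corollary 1 with $K=\{Y_0=Y_i\}$ gives $A^*(i/n)\ge b_i$.

Now let $f$ be deterministic. Call a cell *pure* if its examples in $E_0(f)$ carry at most one label. Every $0$-cell is pure, and subcells of pure cells are pure. Let $T(\omega)$ be the largest $j$ for which the $j$-cell of $\omega$ is pure, and put $\pi_j=\Pr[T=j]$.

The event $\{T=j\}$ is a union of pure $j$-cells, so its intersection with $E_0(f)$ has mass at most $\pi_jb_j$. By Corollary 1, an example in $E_{i/n}(f)$ lies in $E_0(f)$ and has $T\ge i$. Hence

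$$
A(f,i/n)\le\sum_{j\ge i}\pi_jb_j. \tag{10}
$$

In particular, $A^*(i/n)=b_i$, so the distribution has the prescribed $\Gamma$.

Set $\nu_0=1$ and $\nu_i=1/b_i-1/b_{i-1}$ for $i\ge1$. Since $\sum_{i\le j}\nu_i=1/b_j$, inequality (10) gives

$$
\sum_{i=0}^n\nu_iA(f,i/n)\le1. \tag{11}
$$

This also holds for lotteries, by linearity. A $\gamma$-competitive lottery must therefore have

$$
\gamma\ge\sum_{i=0}^n\nu_ib_i=1+n(1-\Gamma^{-1/n}).
$$

The right side tends to $1+\ln\Gamma$, which proves the first assertion.

Suppose $k=2$ and $f$ uses hidden coins. For $u\in(0,1)$, let $f^u(z)$ be $1$ if $p_1(z)>u$, be $2$ if $p_2(z)>1-u$, and be $\bot$ otherwise. The first two cases are disjoint.

If $f$ has loss $e$ at $(x,y)$ under $\ell_\alpha$, then $p_y\ge1-e$ on $\mathcal N(x,\alpha)$ and $p_{3-y}\le e$ on $\mathcal N(x,1)$. Thus $f^u$ has zero loss there for all $u<1-e$ if $y=1$, and for all $u>e$ if $y=2$. Averaging (11) over $u$ shows that it holds for $f$, and the same lower bound follows.

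**(c)** A constant classifier predicting a most likely label is $k$-competitive. For the matching bound, take $k$ equally likely examples with distinct labels and pairwise distance $3/2$. Then $A^*(0)=1$ and $A^*(1)=1/k$. If a deterministic $f$ has $A(f,0)>1/k$, then $E_0(f)$ contains two of the examples. Corollary 1 then gives $A(f,1)=0$. So no factor below $k$ is possible.

With hidden coins, the upper bound follows from (a), since hiding the outcome of a lottery cannot increase its loss. For the lower bound, let $k$ be large and put

$$
n=\lceil\ln^2k\rceil,\qquad M=\lfloor k/n\rfloor,\qquad\tau=(n^3/k)^{1/n},\qquad\alpha_i=1-3^{-i}.
$$

Take $n$ groups of $M$ examples, with all labels distinct. Group $i$ has mass $\mu_i$ proportional to $\tau^i$, spread uniformly. Then $\mu_n\ge\tau^n/n=n^2/k$.

Let distances be $2\alpha_{i+1}$ within group $i$ and $1$ between groups. Embed this metric in the maximum norm as before. Balls in that norm are boxes, so any finite family of pairwise intersecting balls has a common point. Since $2\alpha_{j+1}>1+\alpha_j$, retaining group $j$ gives $A^*(\alpha_j)\ge\mu_j$.

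Fix a selective classifier $f$. The accuracy $1-L(f;\ell_\alpha\mid x,y)$ of an example is non-increasing in $\alpha$, and is at most $p_y(z)$ for every $z\in\mathcal N(x,\alpha)$. So if the radius-$\alpha$ balls of several examples share a point, their accuracies sum to at most $1$.

Let $u_i$ be the largest accuracy in group $i$ at $\alpha_1=2/3$. Choosing one maximizer from each group gives $\sum_iu_i\le1$. For $j>i$, the accuracies at $\alpha_j$ within group $i$ also sum to at most $1$. Therefore

$$
A(f,\alpha_j)\le\sum_{i\ge j}\mu_iu_i+\frac1M.
$$

Multiply by $1/\mu_1$ for $j=1$ and by $1/\mu_j-1/\mu_{j-1}$ for $2\le j\le n$, and sum. If $f$ is $\gamma$-competitive, we obtain

$$
\frac{1+(n-1)(1-\tau)}\gamma\le1+\frac1{M\mu_n}=1+o(1).
$$

Since $n(1-\tau)=(1-o(1))\ln k$, this gives $\gamma\ge(1-o(1))\ln k$. ∎
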